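# Penalty Operators, Perturbed Constraint Sets and a Characterization of Superreflexivity

Claude

*Autonomous unpublished manuscript*

**Abstract**

The standard penalty operator of a closed convex set $K$ is $J(I-\Pi_K)$, where $J$ is the duality map and $\Pi_K$ the metric projection. Even in the plane, an arbitrarily small Hausdorff perturbation of $K$ can move $\Pi_Kx$ by a fixed amount at some point $x$. We ask in which Banach spaces another retraction avoids this, uniformly over the sets of diameter at most one. The answer is: exactly in the superreflexive spaces. For a smooth, $q$-uniformly convex norm we construct retractions $R_K$ such that $J(I-R_K)$ is a penalty operator and, on sets of bounded diameter, $R_Kx$ is $1/q$-Hölder in $K$, uniformly in $x$. In a space that is not superreflexive, every rule that picks a point from each polytope of diameter at most one makes jumps of length almost one between arbitrarily close polytopes. The Hölder exponent is optimal in infinite-dimensional Hilbert spaces and in $L^p$ and $W^{k,p}$, $1<p<\infty$. In Hilbert spaces we deduce a load-independent stability estimate for penalized variational–hemivariational inequalities, at each fixed penalty parameter. We also apply the construction to a contact problem for locking materials.

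**Keywords** Penalty operator · Variational–hemivariational inequality · Hausdorff distance · Uniformly continuous selection · Superreflexive space · Locking material

**Mathematics Subject Classification** 47J20 · 49J40 · 46B07 · 54C65 · 74M15

## 1 Introduction

Penalty methods remove the constraint from an inequality problem by adding a monotone term that vanishes on the admissible set. For variational–hemivariational inequalities their convergence is studied in [11,16,23,24], among other works. In applications the admissible set is often known only approximately, so it matters how the penalty term reacts when the set changes.

Let $X$ be a real reflexive Banach space and $K\subset X$ a nonempty closed convex set. Let $A:X\to X^*$, $\varphi:X\times X\to\mathbb R$ and $f\in X^*$ be given, and let $j^0$ be the Clarke directional derivative of a locally Lipschitz function $j$. Xiao and Sofonea [24] study the following two problems.

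**Problem $\mathcal P$.** *Find $u\in K$ such that*
$$\langle Au,v-u\rangle+\varphi(u,v)-\varphi(u,u)+j^0(u;v-u)\ge\langle f,v-u\rangle\qquad\forall\,v\in K.$$

**Problem $\mathcal P(\lambda,P)$.** *Given $\lambda>0$ and $P:X\to X^*$, find $u\in X$ such that*
$$\Big\langle Au+\frac1\lambda Pu,v-u\Big\rangle+\varphi(u,v)-\varphi(u,u)+j^0(u;v-u)\ge\langle f,v-u\rangle\qquad\forall\,v\in X.$$

The usual choice is $P=J(I-\Pi_K)$. The point of [24] is that $P$ may vary with $\lambda$, and may be built from an approximation of $K$. To handle Hausdorff approximations in a Hilbert space, [24, Sect. 4(c)] uses the inequality
$$\|\Pi_Kx-\Pi_Lx\|\le\mathcal H(K,L)\qquad\forall\,x\in X.\tag{1}$$
This inequality is false (Example 6). The convergence result derived from it remains true, because the estimate
$$\|\Pi_Kx-\Pi_Lx\|^2\le\big(d(x,K)+d(x,L)\big)\,\mathcal H(K,L),$$
which goes back to Moreau [17], suffices there. But the uniformity in $x$ is lost entirely, whereas it does hold for the special sets of the contact problem in [24, (85), (87)]. This leads to the following question.

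*In which spaces can $\Pi_K$ be replaced by a retraction $R_K$ such that $J(I-R_K)$ is still a penalty operator and (1) holds with some modulus of continuity?*

The diameters must be bounded, since an infinite-dimensional space admits no uniformly continuous choice of a point from all its bounded closed convex sets [21]. In finite dimensions the Steiner point is a Lipschitz choice [2]. On bounded families of sets, uniformly continuous choices are known under uniform convexity [1,4] and under uniform normal structure [22]. Amir [1] characterized uniform convexity by the behaviour of one particular rule, the Chebyshev centre. We know of no earlier converse that covers arbitrary rules. These works also do not address the monotonicity of $J(I-R_K)$.

Our first aim is to construct the retractions. For a smooth, $q$-uniformly convex norm we minimize the distance divided by a concave weight. This preserves monotonicity. On sets of bounded diameter it gives the Hölder exponent $1/q$, uniformly in $x\in X$ (Theorem 7).

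Our second and principal aim is the converse. If $X$ is not superreflexive, then among sets of diameter at most one every rule makes jumps of length almost one between arbitrarily close sets (Theorem 8). Hence, allowing an equivalent norm, the answer to the question is the class of superreflexive spaces (Theorem 9). A recent characterization in the same spirit states that nontrivial Markov type forces superreflexivity [18]. That statement encouraged us to look for a converse here. We do not use it, and we have not compared the proofs.

Section 2 collects the results that we quote, and Sect. 3 proves the main theorems. Section 4 treats particular classes of spaces and the optimality of the exponent. Section 5 concerns a contact problem.

## 2 Preliminaries

From now on $X\ne\{0\}$ is a real Banach space, not assumed reflexive unless this is stated. Let $\mathcal K$ be the family of its nonempty bounded closed convex subsets, with the Hausdorff distance $\mathcal H$. We write $D_K$ for the diameter of $K$ and put $\mathcal K_1=\{K\in\mathcal K:D_K\le1\}$.

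A *selection* on a family of sets is a map $s$ with $s(K)\in K$. A *polytope* is the convex hull of a nonempty finite set. A norm is *smooth* if it is Gâteaux differentiable away from $0$. In that case the duality map $J$, defined by $\langle Jx,x\rangle=\|x\|^2=\|Jx\|^2$, is single-valued and norm-to-weak$^*$ continuous.

**Definition 1** A *penalty operator* of $K$ is a bounded, demicontinuous, monotone operator $P:X\to X^*$ whose zero set is $K$.

**Definition 2** A normed space $E$ is *finitely representable* in $X$ if, for each finite-dimensional subspace $E_0\subset E$ and each $\gamma\in(0,1)$, there is a linear map $T:E_0\to X$ with $\gamma\|z\|\le\|Tz\|\le\|z\|$. The space $X$ is *superreflexive* if every Banach space finitely representable in it is reflexive.

A norm is *$q$-uniformly convex*, where $2\le q<\infty$, if for some $\kappa>0$
$$\Big\|\frac{a+b}2\Big\|^q+\kappa\|a-b\|^q\le\frac{\|a\|^q+\|b\|^q}2\qquad\forall\,a,b\in X.\tag{2}$$
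Such a space is reflexive. If its norm is also smooth, then $J$ is a bijection. The next result is due to Enflo [10] and Pisier [20]. See [8, Ch. IV] for obtaining both properties with one norm, and [5] for the form (2).

**Theorem 3** *A superreflexive space has an equivalent norm that is smooth and $q$-uniformly convex for some $q$.*

We also need the theorem of Brunel and Sucheston [6,7]. It is stated in this form in [19, Sect. 2], where it is applied to metric embeddings.

**Theorem 4** *If $X$ is not superreflexive, there is a norm on the space of finitely supported sequences, with unit vectors $e_1,e_2,\dots$, such that:*

(a) *the resulting space is finitely representable in $X$;*

(b) *$\|\sum a_ie_{n_i}\|=\|\sum a_ie_i\|$ whenever $n_1<n_2<\cdots$;*

(c) *replacing two consecutive coefficients $a_i,a_{i+1}$ by $a_i+a_{i+1},0$ does not increase the norm.*

For the inequality problems we use the hypotheses of [24].

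**(H1)** The operator $A$ is bounded, pseudomonotone and strongly monotone with constant $m_A$. Each $\varphi(u,\cdot)$ is convex and lower semicontinuous. The function $j$ is locally Lipschitz and $\partial j$ has at most linear growth. For all arguments,
$$\varphi(u_1,v_2)-\varphi(u_1,v_1)+\varphi(u_2,v_1)-\varphi(u_2,v_2)\le\alpha_\varphi\|u_1-u_2\|\|v_1-v_2\|,$$
$$j^0(v_1;v_2-v_1)+j^0(v_2;v_1-v_2)\le\alpha_j\|v_1-v_2\|^2,$$
where $\alpha_\varphi,\alpha_j>0$ and $m:=m_A-\alpha_\varphi-\alpha_j>0$.

**(H2)** Each $\varphi(u,\cdot)$ is Lipschitz with constant $c_\varphi(\|u\|)$, where $c_\varphi$ is continuous. The functions $\varphi(u,v)-\varphi(u,u)$ and $j^0(u;v-u)$ are sequentially upper semicontinuous when $u$ converges weakly and $v$ strongly.

**Theorem 5** ([24, Theorems 6, 9, 10 and Lemma 11]) *Let $X$ be reflexive and assume* (H1). *Then $\mathcal P$ has a unique solution $u$. Problem $\mathcal P(\lambda_n,P_n)$ has a unique solution $u_n$ whenever $\lambda_n>0$ and $P_n$ is bounded, demicontinuous and monotone. Moreover, $u_n\to u$ provided that* (H2) *holds, $\lambda_n\to0$, and:*

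(a) *each $v\in K$ is the limit of a sequence $(v_n)$ with $P_nv_n=0$;*

(b) *there is a penalty operator $P$ of $K$ such that $\|P_nv_n-Pv_n\|\to0$ for every weakly convergent sequence $(v_n)$.*

We close this section with a counterexample to (1).

**Example 6** In the Euclidean plane let $0<h<1$ and
$$K=[-1,1]^2,\qquad L=\{y\in K:\ y_2\le1-\tfrac h2(1-y_1)\},\qquad x=(0,1+2/h).$$
Then $\mathcal H(K,L)\le h$ and $\Pi_Kx=(0,1)$. The vector $x-(1,1)$ is an outer normal to the upper side of $L$, so $\Pi_Lx=(1,1)$. The two projections are at distance $1$ for every $h$.

The penalized solutions inherit this defect. For $A=I$, $\varphi=j=0$ and $f=x$, the solution of $\mathcal P(\lambda,I-\Pi_K)$ is $(\lambda x+\Pi_Kx)/(1+\lambda)$. It moves by $1/(1+\lambda)$ when $K$ is replaced by $L$.

## 3 Main Results

Suppose first that the norm is smooth and satisfies (2). For $K\in\mathcal K$ with $D_K>0$ define
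$$w_K(y)=2-D_K^{-q}\sup_{z\in K}\|y-z\|^q\qquad(y\in K).$$
For a singleton put $w_K=1$. Then $w_K$ is continuous and concave, and $1\le w_K\le2$. We set
$$R_Kx=\operatorname*{arg\,min}_{y\in K}\frac{\|x-y\|}{w_K(y)},\qquad P_K=J(I-R_K).\tag{3}$$

**Theorem 7** *Assume that the norm of $X$ is smooth and satisfies (2). Let $K,L\in\mathcal K$, $h=\mathcal H(K,L)$ and $D=\max\{D_K,D_L\}$. The following hold with a constant $C$ depending only on $q$ and $\kappa$.*

(a) *$R_K$ is a well-defined continuous retraction onto $K$, and $P_K$ is a penalty operator of $K$ with $d(x,K)\le\|P_Kx\|\le2d(x,K)$.*

(b) *We have*
$$\sup_{x\in X}\|R_Kx-R_Lx\|\le C\,h^{1/q}(D+h)^{1-1/q}.\tag{4}$$

(c) *For each $\xi\in X^*\setminus\{0\}$ the equation $P_Ku=\xi$ has a unique solution $u_K$, and*
$$\|u_K-u_L\|\le C\,(1+D/\|\xi\|)^{1/q}\,h^{1/q}(D+h)^{1-1/q}.$$

*Proof* We proceed in five steps.

(i) *The map $R_K$ is well defined.* For a singleton this is clear. Otherwise (2) gives
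$$w_K\Big(\frac{y+z}2\Big)\ge\frac{w_K(y)+w_K(z)}2+\kappa D_K^{-q}\|y-z\|^q\qquad\forall\,y,z\in K.\tag{5}$$
The sets $\{y\in K:\|x-y\|\le t\,w_K(y)\}$, $t\ge0$, are closed, convex and bounded, hence weakly compact. So the minimum $\rho$ in (3) is attained. If $\rho=0$, the only minimizer is $x$. If $\rho>0$, the minimizers also minimize $\|x-\cdot\|-\rho w_K$, which is strictly convex by (5). Thus the minimizer is unique.

Clearly $R_Kx=x$ exactly when $x\in K$. Since $1\le w_K\le2$, we have $d(x,K)\le\|x-R_Kx\|\le2d(x,K)$. The construction commutes with translations and positive dilations.

(ii) *The operator $P_K$ is monotone.* Let $y\in K$, $\xi=J(x-y)$ and $r=\|x-y\|$. We claim that $y=R_Kx$ if and only if
$$\langle\xi,y-z\rangle\ge r^2\Big(\frac{w_K(z)}{w_K(y)}-1\Big)\qquad\forall\,z\in K.\tag{6}$$
Both statements hold if $r=0$, so let $r>0$. If $y=R_Kx$, then minimality and the concavity of $w_K$ give, for $0<t\le1$,
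$$\|x-y+t(y-z)\|\ge\frac r{w_K(y)}\big((1-t)w_K(y)+t\,w_K(z)\big).$$
Subtracting $r$, dividing by $t$ and letting $t\to0$ yields (6). Conversely, (6) implies
$$r\|x-z\|\ge\langle\xi,x-z\rangle\ge r^2\,w_K(z)/w_K(y),$$
so $y=R_Kx$.

Now let $y=R_Kx$ and $y'=R_Kx'$. Define $\xi',r'$ accordingly and put $\tau=w_K(y')/w_K(y)$. By (6),
$$\langle\xi,x-x'\rangle=\langle\xi,x-y'\rangle-\langle\xi,x'-y'\rangle\ge r^2\tau-rr'.$$
Adding the symmetric inequality, we obtain
$$\langle P_Kx-P_Kx',x-x'\rangle\ge\big(r\tau^{1/2}-r'\tau^{-1/2}\big)^2\ge0.$$

(iii) *We compare the weights of two sets.* Any point of $K$ is within $D+h$ of any point of $L$. This proves (4) when $h\ge D/4$. Otherwise, after a dilation, we may assume that
$$D=1,\qquad h<1/4.\tag{7}$$
Then $|D_K-D_L|\le2h$, so both diameters lie in $[1/2,1]$.

Let $z\in K$ and $y'\in L$ satisfy $\|z-y'\|\le h$. The numbers $\sup_{p\in K}\|z-p\|$ and $\sup_{p\in L}\|y'-p\|$ differ by at most $2h$. After division by $D_K$ and $D_L$, respectively, they lie in $[0,1]$ and differ by at most $8h$. As $t\mapsto t^q$ is $q$-Lipschitz on $[0,1]$,
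$$|w_K(z)-w_L(y')|\le8qh.\tag{8}$$
In the same way, $w_K$ and $w_L$ are $2q$-Lipschitz.

(iv) *We prove* (a) *and* (b). Assume (7). Let $y=R_Kx$ and $y'=R_Lx$, and let $\rho,\rho'$ be the corresponding minima in (3). By symmetry we may suppose that $\rho'\le\rho$. If $\rho=0$, then $y=y'=x$, so let $\rho>0$. Choose $z\in K$ with $\|z-y'\|\le h$, and put
$$a=x-y,\qquad b=x-z,\qquad\eta=(1+8q\rho)h.$$
The definition of $\rho$ and (8) give
$$\|a\|=\rho w_K(y),\qquad\rho w_K(z)\le\|b\|\le\rho w_K(z)+\eta.\tag{9}$$
Also $\|a+b\|\ge2\rho\,w_K((y+z)/2)$. Combining this with (5) and (9), we find
$$\big(\|a\|+\|b\|-\|a+b\|\big)+2\rho\kappa\|y-z\|^q\le\eta.\tag{10}$$
Both terms on the left are nonnegative. If $\rho\ge1/(4q)$, then $\eta/\rho\le12qh$, and so $\|y-z\|^q\le6qh/\kappa$.

Suppose now that $\rho<1/(4q)$, so that $\eta\le3h$. Put $\hat a=a/\|a\|$, $\hat b=b/\|b\|$ and $t=\|\hat a+\hat b\|/2$. Since $\|a\|,\|b\|\ge\rho$,
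$$\|a+b\|\le2\rho t+(\|a\|-\rho)+(\|b\|-\rho).$$
Hence $2\rho(1-t)\le3h$ by (10). Now (2) yields
$$\kappa\|\hat a-\hat b\|^q\le1-t^q\le\frac{3qh}{2\rho}.$$
Using (9) and the Lipschitz bound for $w_K$, we get
$$\|y-z\|\le\|a\|\,\|\hat a-\hat b\|+\big|\|a\|-\|b\|\big|\le2\rho\Big(\frac{3qh}{2\kappa\rho}\Big)^{1/q}+2q\rho\|y-z\|+3h.$$
Since $2q\rho<1/2$ and $\rho<1$, it follows that $\|y-z\|\le4(3qh/(2\kappa))^{1/q}+6h$.

In both cases $\|y-y'\|\le Ch^{1/q}$, which proves (4). The identity $R_K(x+v)=v+R_{K-v}x$ and (4) show that $R_K$ is continuous. Thus $P_K$ is demicontinuous, and the rest of (a) follows from steps (i) and (ii).

(v) *We prove* (c). Let $r=\|\xi\|>0$. By step (ii), $P_Ku=\xi$ if and only if $u=J^{-1}\xi+y$ with $y\in K$ satisfying (6). Moreover, (6) holds if and only if $y$ maximizes
$$G_K(z)=\langle\xi,z\rangle+r^2\log w_K(z)$$
on $K$. One implication follows from $\log t\le t-1$. For the other, a maximizer satisfies
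$$t\langle\xi,y-z\rangle\ge r^2\log\Big(1+t\Big(\frac{w_K(z)}{w_K(y)}-1\Big)\Big)\qquad(0<t\le1),$$
and we divide by $t$ and let $t\to0$.

The continuous concave function $G_K$ has a maximizer $y$. If $D_K>0$, comparison with the midpoint of $y$ and $z$, together with (5) and $w_K\le2$, gives
$$G_K(y)-G_K(z)\ge\kappa r^2D_K^{-q}\|y-z\|^q\qquad\forall\,z\in K.\tag{11}$$
So $u_K$ exists and is unique. If $y'$ maximizes $G_L$, then $u_K-u_L=y-y'$.

As before, only the case (7) needs attention; the dilation replaces $r$ by $r/D$. By symmetry suppose that $G_L(y')\ge G_K(y)$, and choose $z\in K$ with $\|z-y'\|\le h$. By (8),
$$G_K(y)-G_K(z)\le G_L(y')-G_K(z)\le(r+8qr^2)h.$$
Then (11) gives $\kappa\|y-z\|^q\le(1/r+8q)h$, and (c) follows. □

We turn to the converse. No regularity of the selection is assumed.

**Theorem 8** *Assume that $X$ is not superreflexive, and let $s$ be any selection on the polytopes of $X$ of diameter at most one. For every $h>0$ and $\theta\in(0,1)$ there are two such polytopes with*
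$$\mathcal H(K,L)\le h\qquad\text{and}\qquad\|s(K)-s(L)\|>\theta.$$

The threshold $1$ is optimal, since $\|s(K)-s(L)\|\le1+h$ always holds.

The proof makes the selection invariant under order-preserving changes of coordinates. It then models the probability measures on a circle inside the space, and uses the fact that none of them is almost invariant under all homeomorphisms of the circle. The iterated limits below are the usual device for constructing spreading models. The averaging of nested convex hulls goes back to Isbell; see [14].

*Proof* Suppose, on the contrary, that
$$\mathcal H(K,L)\le h\ \Longrightarrow\ \|s(K)-s(L)\|\le\theta.\tag{12}$$

(i) *We construct a model space.* Let $E$ be the vector space with basis $(e_t)_{t\in\mathbb R}$. For $t_1<\dots<t_r$, give $\sum a_ie_{t_i}$ the norm that $\sum a_ie_i$ has in Theorem 4. By property (b) this defines a norm on $E$, and $E$ is finitely representable in $X$.

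A nondecreasing map $\sigma:\mathbb R\to\mathbb R$ acts linearly on $E$ by $\sigma e_t=e_{\sigma(t)}$. Properties (b) and (c) give
$$\|\sigma z\|\le\|z\|,\quad\text{with equality if $\sigma$ is strictly increasing.}\tag{13}$$
Put $d_\ell=e_\ell-e_{\ell+1/2}$ and $\beta_k=\|d_0+\dots+d_{k-1}\|$. Collapsing the interval $[\ell,\ell+1/2]$ to a point annihilates $d_\ell$ and fixes the other vectors $d_{\ell'}$. Hence $(\beta_k)$ is nondecreasing. We may assume that
$$\beta_k\to\infty.\tag{14}$$
Indeed, suppose that $\beta_k\le\beta$ for all $k$. Then every sum of distinct $d_\ell$ has norm at most $\beta$. By convexity and (13),
$$\beta_1\max_\ell|a_\ell|\le\Big\|\sum_\ell a_\ell d_\ell\Big\|\le2\beta\max_\ell|a_\ell|.$$
The completion of $E$ thus contains an isomorphic copy of $c_0$. By James's theorem [12], it contains almost isometric copies. Every normed space is finitely representable in $c_0$, and therefore in $X$. We can then replace the norm of $E$ by the $\ell_1$ norm, which satisfies (13) and (14).

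(ii) *We make the selection equivariant.* Fix $\gamma\in(\theta,1)$ and put $\theta'=\theta/\gamma<1$. For each $N$ choose a linear map
$$T_N:\operatorname{span}\{e_1,\dots,e_N\}\to X,\qquad\gamma\|z\|\le\|T_Nz\|\le\|z\|.$$
Let $K\subset E$ be a polytope of diameter at most one. Choose a finite set $F=\{t_1<\dots<t_r\}$ that supports all its elements. For integers $1\le n_1<\dots<n_r\le N$, let $\iota$ be the isometry given by $e_{t_i}\mapsto e_{n_i}$. Fix a free ultrafilter $\mathcal U$ on $\mathbb N$ and define
$$c(K)=\lim_{n_1\to\mathcal U}\cdots\lim_{n_r\to\mathcal U}\ \lim_{N\to\mathcal U}\ (T_N\iota)^{-1}s(T_N\iota K).$$
The limits exist and $c(K)\in K$, because all terms belong to the compact set $K$.

If $F$ is enlarged, the terms do not depend on the additional indices. Hence $c(K)$ does not depend on $F$. Using the same $F$ for two polytopes, we deduce from (12) that
$$\mathcal H(K,L)\le h\ \Longrightarrow\ \|c(K)-c(L)\|\le\theta'.\tag{15}$$
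If $\sigma$ is an increasing bijection of $\mathbb R$, we may compute $c(\sigma K)$ with the set $\sigma(F)$. The polytopes in $X$ that occur are the same as for $K$. Therefore
$$c(\sigma K)=\sigma c(K).\tag{16}$$

(iii) *We model the circle in $E$.* For $k\in\mathbb N$ and $t\in\mathbb R$ put
$$v(t)=\frac1{\beta_k}\sum_{\ell=0}^{k-1}e_{t+\ell}.$$
For a finitely supported probability measure $\mu$, write $v(\mu)=\int v\,d\mu$. If $0<|t-t'|<1$, the supports of $v(t)$ and $v(t')$ interlace, so $\|v(t)-v(t')\|=1$. On the other hand, $\|v(t+1)-v(t)\|=\beta_1/\beta_k$.

Let $Q\in\mathbb N$ and $\varepsilon=(Q+1)\beta_1/\beta_k$. Given $|t|\le Q$ and $\alpha\in[0,1)$, let $\bar t$ be the point of $[\alpha,\alpha+1)$ congruent to $t$ modulo $1$. Then $|t-\bar t|\le Q+1$, and hence $\|v(t)-v(\bar t)\|\le\varepsilon$. In particular,
$$\|v(t)-v(t')\|\le1+2\varepsilon\qquad\forall\,t,t'\in[-Q,Q].\tag{17}$$

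Fix an integer $n$ with $1-2/n>\theta'$. The sets $I_i=[\frac{i-1}n,\frac in)+\mathbb Z$, $1\le i\le n$, partition $\mathbb R$. For finitely supported probability measures $\mu,\mu'$ on $[-Q,Q]$ we claim that
$$\|v(\mu)-v(\mu')\|\ge|\mu(I_i)-\mu'(I_i)|-2\varepsilon.\tag{18}$$
Take $\alpha=(i-1)/n$ and replace every atom $t$ by $\bar t$. This changes the left-hand side by at most $2\varepsilon$. Next apply the nondecreasing map that, for each $\ell\in\mathbb Z$, sends $[\alpha,\alpha+1/n)+\ell$ to $\ell$ and $[\alpha+1/n,\alpha+1)+\ell$ to $\ell+1/2$. It sends $v(\bar t)$ to $v(0)$ if $t\in I_i$, and to $v(1/2)$ otherwise. The difference therefore becomes
$$\big(\mu(I_i)-\mu'(I_i)\big)\big(v(0)-v(1/2)\big),$$
and (18) follows from (13).

(iv) *We construct an almost invariant polytope.* Let $\sigma_i$ be the increasing piecewise affine bijection of $\mathbb R$ that commutes with $t\mapsto t+1$ and maps
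$$\Big[\tfrac{i-1}n,\tfrac in\Big]\ \text{ onto }\ \Big[\tfrac in,\tfrac{i-1}n+1\Big],\qquad\Big[\tfrac in,\tfrac{i-1}n+1\Big]\ \text{ onto }\ \Big[\tfrac{i-1}n+1,\tfrac in+1\Big]$$
affinely. It exchanges $I_i$ with its complement. Let $S$ consist of the identity and the maps $\sigma_i^{\pm1}$. For $\sigma\in S$ we have $\sigma v(t)=v(\sigma(t))$.

Fix an integer $M\ge1/h$. Define increasing finite sets by
$$F_0=\{0\},\qquad F_{\ell+1}=\bigcup_{\sigma\in S}\sigma(F_\ell),$$
and choose $Q$ with $F_M\subset[-Q,Q]$. The numbers $n$, $M$ and $Q$ do not depend on $k$. Put
$$C_\ell=\frac1{1+2\varepsilon}\operatorname{conv}v(F_\ell),\qquad K=\frac1M\big(C_0+\dots+C_{M-1}\big).$$
By (17), $C_M$ has diameter at most one. So does $K$, since $K\subset C_{M-1}\subset C_M$.

For $\sigma\in S$ we have $\sigma C_\ell\subset C_{\ell+1}$, and hence $\sigma K\subset\frac1M(C_1+\dots+C_M)$. In a point of the latter set, replace the summand from $C_M$ by the point of $C_0$. The result lies in $K$, at distance at most $1/M$. The same argument applies to $\sigma^{-1}$, and $\sigma$ is an isometry. Thus
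$$\mathcal H(\sigma K,K)\le1/M\le h\qquad\forall\,\sigma\in S.\tag{19}$$

(v) *We reach a contradiction.* Write $c(K)=v(\mu)/(1+2\varepsilon)$, where $\mu$ is a probability measure on $F_{M-1}$. Choose $i$ with $\mu(I_i)\le1/n$, and let $\mu'$ be the image of $\mu$ under $\sigma_i$. Then $\mu'$ is supported in $F_M$ and $\mu'(I_i)\ge1-1/n$. By (16), $c(\sigma_iK)=v(\mu')/(1+2\varepsilon)$. Now (15), (18) and (19) give
$$1-\frac2n-2\varepsilon\le\|v(\mu)-v(\mu')\|\le(1+2\varepsilon)\,\theta'.$$
As $k\to\infty$, we have $\varepsilon\to0$ by (14). Hence $1-2/n\le\theta'$, contrary to the choice of $n$. □

Together, the two theorems answer the question of the introduction. Statement (d) below concerns arbitrary penalty operators. Its equation is Problem $\mathcal P(\lambda,P_K)$ with $A=0$ and $\varphi=j=0$.

**Theorem 9** *For a real Banach space $X$ the following statements are equivalent.*

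(a) *$X$ is superreflexive.*

(b) *There are an equivalent smooth norm, with duality map $J$, retractions $R_K:X\to K$ for $K\in\mathcal K_1$, and constants $C,\alpha>0$ such that each $J(I-R_K)$ is a penalty operator of $K$ and*
$$\sup_{x\in X}\|R_Kx-R_Lx\|\le C\,\mathcal H(K,L)^\alpha\qquad\text{whenever }\mathcal H(K,L)\le1.$$

(c) *There is a uniformly continuous selection on $\mathcal K_1$.*

(d) *There are $c>0$ and penalty operators $P_K$, $K\in\mathcal K_1$, with $\|P_Kx\|\ge c\,d(x,K)$, such that for each $\lambda>0$ and $f\ne0$ the equation $\frac1\lambda P_Ku=f$ has a unique solution, which depends uniformly continuously on $K\in\mathcal K_1$.*

*Proof* Theorems 3 and 7 show that (a) implies (b) and (d). If (b) holds, then $K\mapsto R_K0$ is a selection as in (c). Theorem 8 shows that (c) implies (a).

Finally, assume (d) and take $0<\lambda\|f\|<c/4$. The solution $u_K$ satisfies $d(u_K,K)<1/4$, so we can choose $s(K)\in K$ within $1/4$ of $u_K$. For small $h$, the condition $\mathcal H(K,L)\le h$ implies $\|u_K-u_L\|\le1/4$, and hence $\|s(K)-s(L)\|\le3/4$. Theorem 8 gives (a). □

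Two limits of these results should be noted. First, the polytopes in Theorem 8 may lie far from the origin. We make no claim about estimates in which both the sets and the point $x$ stay in a fixed ball. Second, we do not determine the best exponent $\alpha$ in every superreflexive space.

## 4 Relevant Particular Cases

**(a) Lebesgue and Sobolev spaces.** Let $\Omega\subset\mathbb R^d$ be nonempty and open, and let $1<p<\infty$. The usual norms of $L^p(\Omega)$ and $W^{k,p}(\Omega)$ are smooth and satisfy (2) with $q=\max\{2,p\}$; see [5]. A cube argument in the manner of Enflo [9] shows that the exponent in (4) cannot be improved.

**Corollary 10** *In these spaces (4) holds with $q=\max\{2,p\}$. Conversely, for every selection $s$ on $\mathcal K_1$ and every $h\in(0,1]$, there are $K,L\in\mathcal K_1$ with $\mathcal H(K,L)\le h$ and $\|s(K)-s(L)\|\ge h^{1/q}/20$.*

*Proof* Only the lower bound needs proof. Let $N=\lceil4/h\rceil$, so that $4\le N\le5/h$. Equip $\mathbb R^N$ with the norm $|t|_q=(\frac1N\sum|t_i|^q)^{1/q}$. For $a\in\{-1,1\}^N$ put
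$$C_a=\Big\{t\in[-1,1]^N:\ \frac1N\sum_ia_it_i\ge\frac12\Big\}.$$
Let $a^i$ be obtained from $a$ by changing the $i$th sign. If $t\in C_a$, then $(1-\frac4N)t+\frac4Na^i\in C_{a^i}$. Hence
$$\mathcal H(C_a,C_{a^i})\le8/N,\qquad D_{C_a}\le2.\tag{20}$$

There is a linear map $T:\mathbb R^N\to X$ with $\frac14|t|_q\le\|Tt\|\le\frac12|t|_q$. For $q=p$ use disjointly supported functions, and for $q=2$ use Dvoretzky's theorem. By (20), $TC_a\in\mathcal K_1$ and $\mathcal H(TC_a,TC_{a^i})\le h$.

Write $s(TC_a)=Tt(a)$ with $t(a)\in C_a$. Averaging over $a$ gives
$$\frac12\le\frac1N\sum_i\mathbb E\,a_it_i(a)=\frac1{2N}\sum_i\mathbb E\,a_i\big(t_i(a)-t_i(a^i)\big).$$
So $|t_i(a)-t_i(a^i)|\ge1$ for some $a$ and $i$. The corresponding selected points are at distance at least $\frac14N^{-1/q}\ge h^{1/q}/20$. □

**(b) Hilbert spaces.** Here $q=2$ and $J$ is a linear isometry, so (4) passes to the penalty operators. This gives a valid substitute for (1).

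**Corollary 11** *Let $X$ be a Hilbert space, and define $P_K$ by (3) with $q=2$. Let $K,L,h,D$ be as in Theorem 7.*

(i) *With an absolute constant $C$, we have $\sup_{x\in X}\|P_Kx-P_Lx\|\le C\sqrt{h(D+h)}$.*

(ii) *Under* (H1), *the solutions $u$ of $\mathcal P(\lambda,P_K)$ and $u'$ of $\mathcal P(\lambda,P_L)$ satisfy*
$$\|u-u'\|\le\frac C{m\lambda}\sqrt{h(D+h)}\qquad\text{for every }f\in X^*.$$
*If also* (H2) *holds, $K_n\in\mathcal K$, $\mathcal H(K_n,K)\to0$ and $\lambda_n\to0$, then the solutions of $\mathcal P(\lambda_n,P_{K_n})$ converge to that of $\mathcal P$.*

(iii) *Let $\dim X=\infty$, and let $\widehat P_K$, $K\in\mathcal K_1$, be any penalty operators with $\|\widehat P_Kx\|\ge d(x,K)$. For each $\delta\in(0,1]$ there are $K,L\in\mathcal K_1$ with $\mathcal H(K,L)\le\delta$ and $\|\widehat P_K0-\widehat P_L0\|\ge\sqrt\delta/72$.*

*Proof* Part (i) is (4). For (ii), test each inequality with the solution of the other and add. By (H1) and the monotonicity of $P_K$,
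$$m\|u-u'\|^2\le\frac1\lambda\langle P_Lu'-P_Ku,u-u'\rangle\le\frac1\lambda\|P_Lu'-P_Ku'\|\,\|u-u'\|.\tag{21}$$
The estimate follows from (i). The convergence follows from Theorem 5: its condition (a) holds with $v_n=\Pi_{K_n}v$, and its condition (b) holds by (i).

For (iii), take $N=\lceil4/\delta\rceil$ and a linear map $T:\mathbb R^N\to X$ with $\|Tt\|=\frac14|t|_2$. Let $K_a$ be the closed $\frac1{16}$-neighbourhood of $TC_a$. Then $K_a\in\mathcal K_1$ and $\mathcal H(K_a,K_{a^i})\le\delta$ by (20). Since $|t|_2\ge1/2$ on $C_a$, we also have $d(0,K_a)\ge1/16$.

Put $\xi(a)=-\widehat P_{K_a}0$. By monotonicity, $\xi(a)$ is nonnegative on $K_a$. This set contains the ball of radius $1/16$ about $Ta$, so $\langle\xi(a),Ta\rangle\ge\|\xi(a)\|/16\ge2^{-8}$. Averaging over $a$, we obtain
$$2^{-8}\le\frac12\sum_i\mathbb E\,a_i\langle\xi(a)-\xi(a^i),Te_i\rangle\le\frac{\sqrt N}8\max_{a,i}\|\xi(a)-\xi(a^i)\|.$$
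Since $N\le5/\delta$, this proves (iii). □

Example 6 shows that the estimates in (i) and (ii) fail for the classical operators $J(I-\Pi_K)$, whatever modulus of continuity is used.

**(c) Reflexive spaces that are not superreflexive.** Theorem 8 applies to the reflexive space $(\bigoplus_N\ell_1^N)_{\ell_2}$, where the cube argument would already rule out uniform continuity. It also applies to spaces in which $\ell_1$ is not finitely representable. For example, take James's nonreflexive space of type 2 [13] and an increasing sequence of finite-dimensional subspaces whose union is dense in a nonreflexive subspace. The $\ell_2$-sum of this sequence is reflexive and has type 2, but it is not superreflexive.

**(d) Uniform normal structure.** Suppose that there is $\theta<1$ such that every polytope $K$ contains a point $s(K)$ with $\sup_{z\in K}\|s(K)-z\|\le\theta D_K$. This holds if $X$ has uniform normal structure. For polytopes of diameter at most one we then have
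$$\|s(K)-s(L)\|\le\theta+\mathcal H(K,L).$$
Theorem 8 therefore has the following consequence.

**Corollary 12** *A Banach space with uniform normal structure is superreflexive.*

Reflexivity was proved by Bae [3] and Maluta [15], and superreflexivity has long been asked about in metric fixed point theory. We record the corollary as a by-product and make no claim of priority for it.

## 5 An Application in Contact Mechanics

In the contact model of [24, Sect. 5], the strain deviator is confined to a ball, and the penalty operator depends on the radius uniformly over all displacements. We now obtain a uniform estimate when the shape of the locking set varies too.

Let $\Omega\subset\mathbb R^d$, $d=2,3$, be a bounded smooth domain. Its boundary contains disjoint measurable parts $\Gamma_1$ and $\Gamma_3$, the first of positive measure. Let
$$V=\{\boldsymbol v\in H^1(\Omega)^d:\ \boldsymbol v=\boldsymbol0\text{ on }\Gamma_1\},\qquad\|\boldsymbol v\|_V=\|\boldsymbol\varepsilon(\boldsymbol v)\|_{L^2(\Omega)}.$$
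We write $\boldsymbol\varepsilon^D(\boldsymbol v)$ for the deviator of the linearized strain and $v_\nu$ for the normal trace.

A *locking set* is a compact convex neighbourhood $B$ of the origin in the Euclidean space of trace-free symmetric tensors. For such a set and $g>0$ put
$$K(B,g)=\{\boldsymbol v\in V:\ \boldsymbol\varepsilon^D(\boldsymbol v)\in B\text{ a.e. in }\Omega,\ \ v_\nu\le g\text{ a.e. on }\Gamma_3\}.$$
Let $p_B=I-R_B$, with $R_B$ given by (3) for $q=2$, and define
$$\langle P_{B,g}\boldsymbol u,\boldsymbol v\rangle=\int_\Omega p_B(\boldsymbol\varepsilon^D(\boldsymbol u))\cdot\boldsymbol\varepsilon^D(\boldsymbol v)\,dx+\int_{\Gamma_3}(u_\nu-g)^+v_\nu\,da.$$
We assume that $A$, $\varphi$ and $j$ satisfy (H1) and (H2) on $V$. By [24, Sect. 5], the elasticity operator and the contact functionals considered there do so under assumptions (57)–(64) of that paper.

**Theorem 13** *Under these assumptions, $P_{B,g}$ is a penalty operator of $K(B,g)$, and the following hold.*

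(i) *Let $B,B'$ be locking sets of diameter at most $D$, let $h=\mathcal H(B,B')$, and let $g,g'>0$. For every load $\boldsymbol f\in V^*$, the solutions of $\mathcal P(\lambda,P_{B,g})$ and $\mathcal P(\lambda,P_{B',g'})$ satisfy*
$$\|\boldsymbol u-\boldsymbol u'\|_V\le\frac C{m\lambda}\Big(\sqrt{h(D+h)}+|g-g'|\Big),$$
*where $C$ depends only on $\Omega$, $\Gamma_1$ and $\Gamma_3$.*

(ii) *Let $B_n$ be locking sets and let $g_n,\lambda_n>0$. If $\mathcal H(B_n,B)\to0$, $g_n\to g$ and $\lambda_n\to0$, then the solutions of $\mathcal P(\lambda_n,P_{B_n,g_n})$ converge in $V$ to the solution of $\mathcal P$ with $K=K(B,g)$.*

*Proof* By Theorem 7, $p_B$ is continuous and monotone, vanishes exactly on $B$, and satisfies $|p_B(\boldsymbol\tau)|\le2|\boldsymbol\tau|$. Hence $P_{B,g}$ is bounded, continuous and monotone, and it vanishes on $K(B,g)$.

Let $B$ contain the ball of radius $\beta>0$ about the origin. Monotonicity, tested against the points of this ball, gives $p_B(\boldsymbol\tau)\cdot\boldsymbol\tau\ge\beta|p_B(\boldsymbol\tau)|$. Thus
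$$\langle P_{B,g}\boldsymbol u,\boldsymbol u\rangle\ge\beta\int_\Omega|p_B(\boldsymbol\varepsilon^D(\boldsymbol u))|\,dx+g\int_{\Gamma_3}(u_\nu-g)^+\,da.$$
So $P_{B,g}\boldsymbol u=0$ implies $\boldsymbol u\in K(B,g)$, and $P_{B,g}$ is a penalty operator of this set.

Applying (4) pointwise and using the trace inequality, we find
$$\sup_{\boldsymbol v\in V}\|P_{B,g}\boldsymbol v-P_{B',g'}\boldsymbol v\|_{V^*}\le C\Big(\sqrt{h(D+h)}+|g-g'|\Big).\tag{22}$$
Part (i) follows as in (21).

For (ii), estimate (22) gives condition (b) of Theorem 5. To check condition (a), put $h_n=\mathcal H(B_n,B)$. Comparing support functions shows that $(1-h_n/\beta)^+B\subset B_n$. Following the scaling argument in [24, (86)], set
$$\alpha_n=\min\{(1-h_n/\beta)^+,\ g_n/g\}.$$
Then $\alpha_n\to1$, and $\alpha_n\boldsymbol v\in K(B_n,g_n)$ for each $\boldsymbol v\in K(B,g)$. Theorem 5 completes the proof. □

Mechanically, $\lambda^{-1}p_B$ is a monotone stiffening law that acts only when the strain deviator leaves $B$. At a fixed stiffness $\lambda^{-1}$, the displacement error caused by errors in the measured locking set and gap has a bound that is independent of the applied forces. As the stiffness grows and the measurement errors vanish, the solution of the locking contact problem is recovered.
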